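# The Price of Small Batches in Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FAFED (Wu et al. 2023) was designed to find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3})$ samples and no large batches. Its smoothness assumption is displayed as a first-moment bound, which suits losses with kinks, while its analysis uses a second moment. We determine what the algorithm achieves under the first-moment bound. With bounded noise and total batch size $B$, its best constant-step tuning needs $\Theta(B\epsilon^{-2}+\min\{\epsilon^{-4},\epsilon^{-5}/B\})$ samples. It therefore gains nothing over SGD until $B\gg1/\epsilon$, and it never beats $\epsilon^{-7/2}$. With the prescribed tuning, its worst-case error does not tend to zero. More generally, FAFED is polynomially suboptimal whenever smoothness holds in a moment $s<2$ and the noise has a moment $p>2$. We give a small-batch method with $O(\epsilon^{-2})$ communication rounds that avoids this loss. Together with a lower bound for all algorithms, it shows that $\tilde O(\epsilon^{-3})$ samples suffice if and only if $1/s+1/p\le1$.

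## 1 Introduction

In cross-silo federated learning (FL), $N$ workers and a server solve

$$\min_{x\in\mathbb R^d}f(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi),\tag{1}$$

where the $f_i$ are smooth and possibly non-convex. FAFED combines a shared adaptive matrix with the STORM estimator, which evaluates each sample at two consecutive iterates. A main attraction is that it works with a constant batch size.

Assumption 2 of Wu et al. (2023) says in words that each sample has a Lipschitz gradient. The displayed condition is weaker:

$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|\le L\|x-y\|.\tag{2}$$

Their proof uses the mean-square version of (2), and we do not dispute their rate under that reading. The difference matters for losses with kinks, such as the ReLU units in their experiments. If a step of length $\delta$ crosses a kink with probability of order $\delta$, then (2) can hold, but the mean-square difference has order $\delta$ rather than $\delta^2$.

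This raises a question: *what does FAFED achieve under (2), and can variance reduction still do without large batches?*

**Contributions.**

- We find the sample complexity of FAFED under (2), up to constants, for every batch size and every noise moment $p>2$. The lower bound allows any constant step size, momentum schedule, synchronization period and initial batch.
- We extend the lower bound to smoothness in any moment $s<2$. FAFED is polynomially suboptimal throughout the region $s<2<p$.
- We give a method that draws $O(\log(1/\epsilon))$ samples per worker and step. It is minimax optimal when $1/s+1/p>1$, and it uses $\tilde O(\epsilon^{-3})$ samples otherwise.

| Algorithm | Reference | Batch | Samples, $s=1$, $p=\infty$ | Samples, $s<2<p$ |
|---|---|---|---|---|
| Normalized STORM (SGD if $s=1$) | Fradin et al. 2025 | $1$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-2-2/s})$ |
| FAFED, best tuning | Theorems 1, 2 | $\tilde O(1)$ | $\Theta(\epsilon^{-4})$ | $\Omega(\epsilon^{-2-2/s})$ |
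| FAFED, best tuning | Theorems 1, 2 | any | $\Theta(\epsilon^{-7/2})$ | $\Omega(\epsilon^{-2-\min\{2/s,\,2-\nu/2\}})$ |
| Multi-lag method | Theorem 3 | $\tilde O(1)$ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2-\kappa})$ |
| Any algorithm | Theorem 4 | any | $\Omega(\epsilon^{-3})$ | $\Omega(\epsilon^{-2-p'/s})$ |

*Table 1: Total gradient calls for fixed $N$. The exponents are defined in (3).*

## 2 Related Works

### 2.1 Adaptive Federated Learning

Chen, Li and Li (2020) showed that unshared adaptive learning rates can cause divergence. STEM (Khanduri et al. 2021) brought STORM (Cutkosky and Orabona 2019) to FL and showed that local steps can replace large batches under mean-square smoothness. FAFED added a shared adaptive matrix. Our first theorem shows that this replacement fails under (2).

### 2.2 Variance-Reduced Methods

For $s=p=2$, the complexity is $\Theta(\epsilon^{-3})$ (Fang et al. 2018; Arjevani et al. 2023). He et al. (2025) studied smoothness in a moment below two. The closest work is Fradin et al. (2025). For $s,p\in(1,2]$, they prove that normalized STORM attains $\epsilon^{-2-p'/s}$, with a matching lower bound for zero-respecting methods that also covers $s=1$. For $p>2$, their result gives only $\epsilon^{-2-2/s}$. Tyurin et al. (2026) treat a first-moment setting with symmetric noise, whereas we assume no symmetry.

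Using differences at several scales is an established idea. It appears in multilevel Monte Carlo (Giles 2008), nested variance reduction (Zhou, Xu and Gu 2020) and the tree estimators of private optimization (Asi et al. 2021; Arora et al. 2023). Our estimator uses a sliding Haar decomposition, so it needs no large batches at anchor points. Theorem 4 adapts the chain of Carmon et al. (2020), the Bernoulli gating of Arjevani et al. (2023) and the scaling of Fradin et al. (2025).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$. A bar denotes an average over workers. Squares and square roots of vectors are coordinate-wise. Throughout, $1\le s<2<p\le\infty$, and

$$p'=\frac p{p-1},\qquad \nu=\frac{s(p-2)}{p-s}\in(0,2),\qquad \kappa=\max\Big\{1,\frac{p'}s\Big\}.\tag{3}$$

For $p=\infty$ we set $p'=1$ and $\nu=s$. The conditions $\nu<1$, $\kappa>1$ and $1/s+1/p>1$ are equivalent. Hidden constants may depend on $s$, $p$ and any problem constants that are not displayed.

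**Assumption 1.** For all $i,x$, we have $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\|\nabla f_i(x;\xi)-\nabla f_i(x)\|_{L^p}\le\sigma$.

**Assumption 2.** For all $i,x,y$, we have $\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|_{L^s}\le L\|x-y\|$.

For example, take the loss $\varphi(\langle a,x\rangle-z)$. Suppose that $\|a\|\le1$, that $z$ has conditional density at most $M$, and that $\varphi'$ has total variation $V$. Integrating the variation over $z$ gives (2) with $L=MV$, and the noise is bounded. Thus quantile losses and the non-convex capped absolute loss have $(s,p)=(1,\infty)$. No larger $s$ is possible in general: for $|x-z|$ with $z$ uniform on $[0,1]$, the $s$-th moment of the difference equals $2^s|x-y|$ on $[0,1]$.

**Assumption 3.** $f(x_0)-\inf f\le\Delta$.

**Assumption 4.** $\|\nabla f_i(x)\|\le G$ for all $i,x$.

Assumption 4 is used only in the results on FAFED.

**Definition 1.** A random point $x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(x)\|\le\epsilon$. Sample complexity counts the stochastic gradient calls of all workers.

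## 4 The Price of Small Batches

### 4.1 Failure of FAFED with Small Batches

FAFED initializes $m_0$ and $v_0$ by averaging the workers' initial mini-batch gradients and their squares. At step $t\ge1$, worker $i$ draws $b$ samples, with mean gradient $\hat g_{t,i}(\cdot)$, and computes

$$\begin{aligned}m_{t,i}&=\hat g_{t,i}(x_{t,i})+(1-\alpha_t)\big(m_{t-1,i}-\hat g_{t,i}(x_{t-1,i})\big),\\ v_{t,i}&=\beta v_{t-1,i}+(1-\beta)\hat g_{t,i}(x_{t,i})^2.\end{aligned}$$

For $t\ge0$, it then sets $x_{t+1,i}=x_{t,i}-\eta A_t^{-1}m_{t,i}$. When $q$ divides $t$, the vectors $m_{t,i}$, $v_{t,i}$ and $x_{t+1,i}$ are replaced by their averages, and $A_t=\operatorname{diag}(\sqrt{\bar v_t}+\rho)$. Otherwise $A_t=A_{t-1}$. We apply $A_0^{-1}$ in the first step, as the analysis of Wu et al. does.

The output is a uniformly random averaged iterate. Write

$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|,\qquad B=Nb,\qquad h=\eta/\rho.$$

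Theorem 2 and Remark 1 of Wu et al. prescribe $q=(T/N^2)^{1/3}$. Their schedule is then constant over the horizon, with $h=1/(12Lq)\asymp T^{-1/3}$ and $\alpha_t=\alpha\asymp T^{-2/3}$ for fixed $N,b$.

Call a problem *admissible* if all workers have the same distribution, $f$ is convex, the samples are continuously differentiable, and Assumptions 1–4 hold with $L=17$, $\sigma=\Delta=3$ and $G=2$.

**Theorem 1.** *There is a universal $c>0$ such that, for any $N,b,q,T,\eta,\rho,\beta$, any deterministic $\alpha_t\in[0,1]$ and any initial batch size, some admissible problem has*

$$\mathcal E\ge c\max\{T^{-1/2},\mu\},\qquad \mu=\min\big\{(BT)^{-\frac s{2s+2}},\,(B^2T^\nu)^{-\frac1{4+\nu}}\big\}.$$

*Hence guaranteeing $\mathcal E\le\epsilon$ requires*

$$BT=\Omega\Big(B\epsilon^{-2}+\min\big\{\epsilon^{-2-2/s},\ \epsilon^{-1-4/\nu}B^{1-2/\nu}\big\}\Big).\tag{4}$$

*For $(s,p)=(1,\infty)$, fixed $N,b$ and the prescribed tuning, the worst-case value of $\mathcal E$ stays bounded away from zero as $T\to\infty$.*

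In the counter-example, one coordinate slides down a shallow ramp and carries the samples across narrow spikes. An estimator with long memory accumulates these spikes. An estimator with short memory cannot average out ordinary noise.

**Lemma 1.** *Let $h\le2$, $\gamma=\min\{1,(hT)^{-1/2}\}$ and $\delta=h\gamma$. Let $W$ be an integer with $1/(8h)\le W\le T/2$. Let $\tau\ge\delta$ and $\pi=(\delta/\tau)^s$ satisfy $\tau\pi^{1/p}\le1$. Then some admissible problem has*

$$\mathcal E\ge c\min\{1,\pi BW\}\,\min\big\{(BW)^{-1/2},\ \tau\sqrt{\pi W/B}\big\},$$

*with $c>0$ universal. If all $\alpha_t\le1/(4W)$, the term $(BW)^{-1/2}$ may be replaced by $1$.*

*Proof.* **Step 1: the problem.** Write $x=(u,y)\in\mathbb R\times\mathbb R^d$, start at $0$, and set $\lambda=1/(8hW)\le1$. Let $f=R(u)+H(y)$, where

$$R'(u)=\min\{0,-\gamma+(u-2\delta T)_+\},\qquad \nabla H(y)=\frac{\lambda y}{\max\{1,\lambda\|y\|\}}.$$

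This function is convex and $1$-smooth. Its gradient has norm at most $\sqrt2$, and its initial gap is $2\gamma\delta T+\gamma^2/2\le3$.

Let $\psi$ have period $2\delta/\pi$, with $\psi(v)=(1-8|v|/\delta)_+$ for $|v|\le\delta/\pi$. Let $\Psi'=\psi$ and $\theta=\min\{1,\gamma/(8\tau T^2)\}$. A sample consists of indices $I,J\in[d]$, a sign $\varsigma$ and a phase $\omega$ in one period, all independent and uniform. Define

$$f(x;\xi)=f(x)+\varsigma y_I+\varsigma\tau\theta\,\Psi(u+y_J/\theta+\omega).$$

The noise is centered, and its $L^p$ norm is at most $1+\sqrt2\,\tau\pi^{1/p}\le3$. Also $\|\tau\psi'(\omega)\|_{L^s}\le8\tau\pi^{1/s}/\delta=8$. If $d\ge\theta^{-2}$, then $\|y_J-y'_J\|_{L^s}/\theta\le\|y-y'\|$. Minkowski's inequality therefore gives Assumption 2 with $L=1+\sqrt2\cdot8\cdot\sqrt2=17$.

**Step 2: the adaptive matrix.** Sample gradients have norm at most $3+2\tau$. Replace $f(x;\xi)$ by $f(U^\top X;\xi)$, where the columns of $U$ are normalized indicators of disjoint blocks of equal size at least $(3+2\tau)^2/\rho^2$. This preserves admissibility and gradient norms.

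Now $A_t$ is constant on blocks and $\rho I\preceq A_t\preceq2\rho I$. We may thus work with $x=U^\top X$. Every coordinate has a step size in $[h/2,h]$ that is common to all workers.

**Step 3: the ramp.** While all workers have $u\le2\delta T$, the $u$-component of $m_{k,i}$ is within $(2k+1)\tau\theta$ of $-\gamma$. Let $h_k$ be the step size of this coordinate. Induction gives

$$\Big|u_{t,i}-\gamma\sum_{k<t}h_k\Big|\le h\tau\theta t^2\le\delta/8\qquad(t\le T).$$

So the workers stay on the ramp, and $u_{t,i}-u_{t-1,i}\in[\delta/4,5\delta/4]$, including at synchronizations.

Call a sample of worker $i$ at step $k\ge1$ a *hit* if $\psi(u_{k,i}+\omega)\ge1/2$. Given the past, this has probability $\pi/16$, so the hit indicators are i.i.d. The bounds on the increments show that a hit has $\psi(u_{k-1,i}+\omega)=0$.

**Step 4: the response to one sample.** Take $d$ so large that all indices drawn in the run are distinct with probability at least $1/2$. Condition on any such sequence of indices. This does not affect Step 3.

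A coordinate $y_j$ stays zero at every worker until its index is drawn, say at step $k\ge1$. That step adds an error $z$ to coordinate $j$ of $\bar m_k$. For $j=I$ we have $|z|=\alpha_k/B$. For $j=J$ and a hit, we have $|z|\ge\tau/(2B)$. No later sample adds noise to this coordinate.

Fix $t>W$ and $t-W\le k<t$. Put

$$P_{k,l}=\prod_{r=k+1}^l(1-\alpha_r),\qquad \Lambda_k=\sum_{l=k}^{t-1}P_{k,l},\qquad w_k=\Lambda_k/W\le1.$$

In the rest of this step, all vectors denote their $j$-th coordinate. Let $g_{l,i}$ be the true gradient at $x_{l,i}$, so that $|g_{l,i}|\le\lambda|y_{l,i}|$. Let $e_{l,i}=m_{l,i}-g_{l,i}$ and $Y=\max_{k\le l\le t}\frac1N\sum_i|y_{l,i}|$.

After step $k$, a local update multiplies $e$ by $1-\alpha_l$, and averaging replaces it by $\bar e_l+\bar g_l-g_{l,i}$. Hence

$$\bar e_l=zP_{k,l},\qquad \frac1N\sum_i|e_{l,i}|\le|z|P_{k,l}+2\lambda Y.$$

Summing the steps gives $Y\le h|z|\Lambda_k+3h\lambda WY$, so $Y\le\frac85h|z|\Lambda_k$. Since all $\bar e_l$ have the same sign,

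$$|\bar y_t|\ge\frac h2|z|\Lambda_k-h\lambda WY\ge\frac h4|z|\Lambda_k=\frac{|z|w_k}{32\lambda}.$$

**Step 5: short or long memory.** Summing over the coordinates drawn in steps $t-W,\dots,t-1$ gives

$$(32\lambda\|\bar y_t\|)^2\ge\frac1B\sum_k\alpha_k^2w_k^2+\frac{\tau^2}{4B^2}Q,\qquad Q=\sum_{\text{hits}}w_k^2.\tag{5}$$

Let $a=\sum_k\alpha_kw_k$. If $a>1/4$, the first term is at least $1/(16BW)$ by Cauchy–Schwarz.

Suppose instead that $a\le1/4$, which is automatic if all $\alpha_k\le1/(4W)$. Sum the identity $\alpha_l\Lambda_l=1+\Lambda_l-\Lambda_{l-1}$ over $k<l<t$ to obtain $w_k\ge(t-k)/W-a$. Thus $\sum_kw_k\ge W/4$, so $\sum_kw_k^2\ge W/16$ and $\mathbb EQ\ge\pi BW/256$. Since $\operatorname{Var}Q\le\mathbb EQ$, the Paley–Zygmund inequality gives

$$\Pr(Q\ge\mathbb EQ/2)\ge\frac{\mathbb EQ}{4(1+\mathbb EQ)}.$$

In either case, combine (5) with $\|\nabla f(\bar x_t)\|\ge\min\{1,\lambda\|\bar y_t\|\}$. At least $T/2$ values of $t$ exceed $W$, so averaging proves the lemma. ∎

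*Proof of Theorem 1.* If $h>2$, take the noise-free problem with $f'(x)=\max\{-1,\min\{1,2x\}\}$ and $x_0=1/2$, spread over a block as in Step 2. The second moment stays constant, so the effective step is a constant $\tilde h>1$. The iterates alternate between $1/2$ and $1/2-\tilde h$, and $\mathcal E=1$.

Now let $h\le2$. The noise-free ramp $R$ gives $\mathcal E\ge\gamma\ge(2T)^{-1/2}$, so we may assume $\gamma<\mu/4$. Then $h=1/(\gamma^2T)$ and $1/(\mu T)\le\delta\le\mu/2$. Choose

$$W=\lceil1/(B\mu^2)\rceil,\qquad \tau=\min\{B\mu,\ \delta^{-s/(p-s)}\}.$$

Since $\mu\le(BT)^{-1/4}$, we have $h/(B\mu^2)\ge1$. It follows that $hW\ge1$ and $W\le2/(B\mu^2)\le hT/8$. Also $\tau\ge\delta$ and $\tau\pi^{1/p}\le1$, so Lemma 1 applies. The definition of $\mu$ gives

$$\tau^2\pi=\min\{\delta^s(B\mu)^{2-s},\ \delta^\nu\}\ge B^2\mu^4.$$

Therefore $\tau\sqrt{\pi W/B}\ge\mu$ and $\pi BW\ge(B\mu/\tau)^2\ge1$. Since $(BW)^{-1/2}\ge\mu/\sqrt2$, we obtain $\mathcal E=\Omega(\mu)$.

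For the prescribed tuning, take $\tau=1$ and $W=\lfloor1/(4\alpha)\rfloor\asymp T^{2/3}$. Then $\pi=\delta\asymp T^{-2/3}$, and the last statement of Lemma 1 gives $\mathcal E=\Omega(1)$ for large $T$. ∎

Under (2), the bound (4) is tight for every batch size.

**Theorem 2.** *Under Assumptions 1–4, for every $N,b$ and $\epsilon\le1$, FAFED with $q=1$ can be tuned to reach $\mathcal E\le\epsilon$ with*

$$O\Big(B\epsilon^{-2}+\min\big\{\epsilon^{-4},\ \epsilon^{-1-4/\nu}B^{1-2/\nu}\big\}\Big)$$

*samples. For $s=1$ this matches (4). The best batch size is then $B\asymp\epsilon^{-2+\nu/2}$, with complexity $\Theta(\epsilon^{-4+\nu/2})$.*

### 4.2 Multi-Lag Adaptive Federated Learning Method

FAFED measures a long displacement by adding many short differences, and their spikes accumulate. We instead evaluate each fresh sample at the current iterate and at a lagged iterate, using the lags $k_j=2^jq$.

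**Algorithm 1 (multi-lag method).** The inputs are $q,J,R$, batch sizes $b_0,\dots,b_J$, a round length $\delta$, and $\beta\in(0,1)$, $\rho>0$, $\chi\ge1$. Set $x_t=x_0$ for $t\le0$ and $v_{-1,i}=0$. For $t=0,\dots,Rq-1$:

1. For each $0\le j\le J$, worker $i$ draws $b_j$ fresh samples, with mean gradient $\hat g^j_{t,i}$. It sets $D^J_{t,i}=\hat g^J_{t,i}(x_t)$ and
$$D^j_{t,i}=\tfrac12\big(\hat g^j_{t,i}(x_t)-\hat g^j_{t,i}(x_{t-k_j})\big)\qquad(j<J).$$
2. It updates $v_{t,i}=\beta v_{t-1,i}+(1-\beta)(D^J_{t,i})^2$.
3. If $q$ divides $t$, the server averages $v_{t,i}$ and
$$m_{t,i}=\sum_{j=0}^J\frac1{k_j}\sum_{l=t-k_j+1}^tD^j_{l,i}.$$
It forms $A=\operatorname{diag}(\min\{\sqrt{\bar v_t}+\rho,\chi\rho\})$ and broadcasts $u=A^{-1}\bar m_t/\|A^{-1}\bar m_t\|$, with $0/0=0$.
4. Every worker sets $x_{t+1}=x_t-(\delta/q)u$.

For $l<0$, the differences $D^j_{l,i}$ with $j<J$ are zero, and the $D^J_{l,i}$ come from an initial batch at $x_0$. The output is uniform on $\{x_{rq}:0\le r<R\}$.

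### 4.3 Convergence Analysis of Our Algorithm

Let $\epsilon\le\sigma$, $\bar\epsilon=\epsilon/(6\sqrt\chi)$, $n=\sigma/\bar\epsilon$ and $J=\lceil\log_2n\rceil$. If $\nu=1$, set $c_j=J+1$ and $\ell=(J+1)^2$. Otherwise set $\ell=1$ and

$$c_j=2^{-|1-\nu|\,|j-j^*|/2},\qquad 2^{j^*}=\begin{cases}n,&\nu>1,\\ n^{\kappa(s-1)},&\nu<1.\end{cases}$$

**Theorem 3.** *There is a constant $K=K(s,p)$ with the following property. Under Assumptions 1–3, run Algorithm 1 with any $q\ge1$ and*

$$\delta=\bar\epsilon/L,\qquad R=\lceil L\Delta/\bar\epsilon^2\rceil,\qquad b_j=\lceil Kn^\kappa c_j/(Nq)\rceil.$$

*It returns an $\epsilon$-stationary point after $R$ communication rounds and $O\big((R+n)(n^\kappa\ell+Nq\log n)\big)$ gradient calls.*

**Theorem 4.** *Fix $L,\Delta,\sigma>0$, and let $\epsilon$ be small enough. Any randomized algorithm that finds an $\epsilon$-stationary point under Assumptions 1–3, in every dimension, needs $\Omega\big(L\Delta\epsilon^{-2}(\sigma/\epsilon)^{p'/s}\big)$ gradient calls. This holds even if it reuses samples adaptively.*

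The proofs of Theorems 2–4 are in the appendix.

**Remark 1 (Complexity).** Fix $\chi$. For $N\le n^\kappa\ell/\log n$, choose $q\asymp n^\kappa\ell/(N\log n)$. Each worker then draws $O(\log(1/\epsilon))$ samples per step and makes $O(N^{-1}\epsilon^{-2-\kappa}\ell)$ calls in $O(\epsilon^{-2})$ rounds. By Theorem 4, the sample complexity is optimal when $1/s+1/p>1$, and optimal up to $\log^2(1/\epsilon)$ when $1/s+1/p=1$.

**Remark 2 (Separation).** Minimizing (4) over $B$ gives the exponent $2+\min\{2/s,2-\nu/2\}$. This always exceeds $2+\kappa$. The claim is immediate if $\kappa=1$. Otherwise $\kappa<2/s$, and $\kappa\le2-\nu$ by (8) below.

**Remark 3 (Data Heterogeneity).** Theorem 1 holds for identical workers. Theorems 2 and 3 need no separate bound on heterogeneity.

## 5 Conclusion

Under first-moment smoothness, FAFED improves on SGD only with polynomially large batches, and it is suboptimal even then. Differences at several lags restore small-batch variance reduction.

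Theorem 1 concerns constant, unnormalized steps and the random output of FAFED, and its instance depends on the tuning and the horizon. Algorithm 1 needs an initial batch and stores $O(1/\epsilon)$ vectors per worker. We have not removed the logarithmic gap on the line $1/s+1/p=1$, and we do not prove that $\epsilon^{-3}$ is optimal when $1/s+1/p<1$. We report no experiments.

## A Basic Lemmas

**Lemma 2.** *Let $D$ be $\nabla f_i(x;\xi)-\nabla f_i(y;\xi)$ minus its mean. Then*

$$\|D\|_{L^s}\le2L\|x-y\|,\qquad \mathbb E\|D\|^2\le4\sigma^{2-\nu}(L\|x-y\|)^\nu.$$

*Proof.* The triangle inequality gives the first bound and $\|D\|_{L^p}\le2\sigma$. Since $\nu/s+(2-\nu)/p=1$, Hölder's inequality gives $\mathbb E\|D\|^2\le\|D\|_{L^s}^\nu\|D\|_{L^p}^{2-\nu}$. ∎

We also use the martingale von Bahr–Esseen inequality (Chatterji 1969): martingale differences satisfy $\mathbb E\|\sum_kX_k\|^s\le2\sum_k\mathbb E\|X_k\|^s$ for $1\le s\le2$. The vector form follows from the scalar form by averaging over a Gaussian direction.

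**Lemma 3.** *With the parameters of Theorem 3 and $K$ large enough, $\mathbb E\|\bar m_t-\nabla f(x_t)\|\le2\bar\epsilon$ at every synchronization.*

*Proof.* Let $a_j=k_j^{-1}\sum_{l=t-k_j+1}^t\nabla f(x_l)$. Then

$$a_j-a_{j+1}=\frac1{2k_j}\sum_{l=t-k_j+1}^t\big(\nabla f(x_l)-\nabla f(x_{l-k_j})\big).$$

Telescoping gives $\bar m_t=a_0+\sum_jZ_j$, where $Z_j$ is the sampling error of level $j$. Since $\|a_0-\nabla f(x_t)\|\le L\delta=\bar\epsilon$, it remains to show $\mathbb E\|\sum_jZ_j\|\le\bar\epsilon$.

Level $j$ averages $n_j=2^jNqb_j\ge K2^jn^\kappa c_j$ terms. The evaluation points of each sample are determined before it is drawn. The centered terms are therefore martingale differences, and different levels are orthogonal. Moreover $\|x_l-x_{l-k_j}\|\le2^j\delta$. Lemma 2 and the von Bahr–Esseen inequality give

$$\mathbb E\|Z_j\|^2\le\frac{\bar\epsilon^2n^{2-\nu}2^{\nu j}}{n_j}\le\frac{\bar\epsilon^2}K\cdot\frac{n^{2-\nu-\kappa}2^{(\nu-1)j}}{c_j}\qquad(j\le J),\tag{6}$$

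$$\mathbb E\|Z_j\|\le2\bar\epsilon\,2^jn_j^{1/s-1}\qquad(j<J).\tag{7}$$

For $j=J$, (6) follows from $\mathbb E\|Z_J\|^2\le\sigma^2/n_J$ and $2^J\ge n$.

If $\nu=1$, the bounds (6) sum to $\bar\epsilon^2/K$. If $\nu>1$, they decay geometrically as $j$ decreases from $j^*$, and $J\le j^*+1$. Their sum is then $O(\bar\epsilon^2/K)$.

If $\nu<1$, substitution in (3) gives

$$2-\nu-\kappa=\kappa(s-1)(1-\nu).\tag{8}$$

Also $\kappa(s-1)<1$, so $j^*\le J$. For $j\ge j^*$, (6) is at most $\bar\epsilon^2K^{-1}2^{-(1-\nu)(j-j^*)/2}$, and these bounds sum to $O(\bar\epsilon^2/K)$. Levels $j<j^*$ exist only if $s>1$. For them, (7) gives

$$\mathbb E\|Z_j\|\le2\bar\epsilon K^{1/s-1}2^{-(j^*-j)/s}c_j^{1/s-1}\le2\bar\epsilon K^{1/s-1}2^{-(j^*-j)/4}.$$

Use orthogonality for $j\ge j^*$ and the triangle inequality for $j<j^*$. In every case, a large enough $K(s,p)$ gives the claim. ∎

## B Proof of Theorems

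### B.1 Proof of Theorem 2

It suffices to reach error $O(\epsilon)$. Take $q=1$, $\rho=\epsilon^{-2}$, $h\le1/(2L)$ and $T=\lceil1/(h\epsilon^2)\rceil$. Write $g_t=\nabla f(x_t)$, $e_t=\bar m_t-g_t$ and $H_t=\eta A_t^{-1}\preceq hI$. Since $\bar v_t$ is a convex combination of squared mini-batch gradients, $\mathbb E\|\bar v_t\|_\infty\le G^2+\sigma^2$.

**First tuning.** Let $\alpha_t=1$ and $h=\min\{1/(2L),B\epsilon^2\}$, with initial batch $b$ per worker. We have $\|hI-H_t\|\le h\|\bar v_t\|_\infty^{1/2}/\rho$. Smoothness and Cauchy–Schwarz then give

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac h2\mathbb E\|g_t\|^2+\frac{hG(G^2+\sigma^2)}\rho+\frac{Lh^2\sigma^2}{2B}.$$

Summing yields $\mathcal E=O(\epsilon)$, with $BT=O(B\epsilon^{-2}+\epsilon^{-4})$. This settles the case $B\ge\epsilon^{-2}$.

**Second tuning.** For $B<\epsilon^{-2}$, use $\Theta(\epsilon^{-2})$ initial samples in total, and set

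$$\alpha_t=\alpha=B\epsilon^2,\qquad h=\min\{1/(2L),(B^2\epsilon^{4-\nu})^{1/\nu}\}.$$

Smoothness and the identity $2g^\top Hm=g^\top Hg+m^\top Hm-e^\top He$ give

$$f(x_{t+1})\le f(x_t)-\frac12g_t^\top H_tg_t-\frac1{4h}\|x_{t+1}-x_t\|^2+\frac h2\|e_t\|^2.$$

Let $S,U,V$ be the averages over $0\le t\le T$ of $\mathbb E[g_t^\top H_tg_t]/h$, $\mathbb E\|x_{t+1}-x_t\|^2/h^2$ and $\mathbb E\|e_t\|^2$, respectively. Then $S+U/2\le2\Delta\epsilon^2+V$. By Lemma 2,

$$\mathbb E\|e_t\|^2\le(1-\alpha)\mathbb E\|e_{t-1}\|^2+\frac CB\big(\alpha^2+\mathbb E\|x_t-x_{t-1}\|^\nu\big).$$

Unrolling this recursion and applying Jensen's and Young's inequalities gives

$$V\le C\epsilon^2+\frac{Ch^\nu}{B\alpha}U^{\nu/2}\le C\epsilon^2+C\epsilon^{2-\nu}U^{\nu/2}\le C'\epsilon^2+U/2.$$

Hence $S=O(\epsilon^2)$. Since $\|g_t\|^2\le(g_t^\top H_tg_t/h)(\|A_t\|/\rho)$ and $\mathbb E\|A_t\|/\rho=O(1)$, Cauchy–Schwarz gives $\mathcal E=O(\epsilon)$. The cost is $O(B\epsilon^{-2}+\epsilon^{-1-4/\nu}B^{1-2/\nu})$. ∎

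### B.2 Proof of Theorem 3

The eigenvalues of $A$ lie in $[\rho,\chi\rho]$. Thus $m^\top A^{-1}m$ is at least both $\rho\|A^{-1}m\|^2$ and $\|m\|^2/(\chi\rho)$. Taking the geometric mean gives $\langle\bar m_t,u\rangle\ge\|\bar m_t\|/\sqrt\chi$. At each synchronization, smoothness therefore yields

$$f(x_{t+q})\le f(x_t)-\frac\delta{\sqrt\chi}\|\nabla f(x_t)\|+2\delta\|\bar m_t-\nabla f(x_t)\|+\frac{L\delta^2}2.$$

Sum over the rounds and apply Lemma 3:

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x_{rq})\|\le\sqrt\chi\Big(\frac\Delta{R\delta}+4\bar\epsilon+\frac{\bar\epsilon}2\Big)\le\epsilon.$$

One round makes at most $2Nq\sum_jb_j=O(n^\kappa\ell+Nq\log n)$ calls. The initial batch costs no more than $2^J\le2n$ rounds of sampling. ∎

### B.3 Proof of Theorem 4

All workers receive the same distribution. Below, $C$ denotes universal constants.

**The chain.** Let $\Gamma$ be smooth and nondecreasing, with $\Gamma=0$ on $(-\infty,1/4]$ and $\Gamma=1$ on $[1/2,\infty)$. Let $\Phi(v)=8+4\arctan v>0$. For $w\in\mathbb R^M$ and $w_0=1$, define

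$$F_j(w)=-\Gamma(w_{j-1}/2)\Phi(w_j),\qquad \Theta_j(w)=\Gamma\Big(1-\sum_{k\ge j}\Gamma(w_k)^2\Big).$$

A sample $z$ consists of $M$ independent Bernoulli$(\pi)$ bits. Set $F=\sum_jF_j$ and

$$F(w;z)=F(w)+\sum_j(z_j/\pi-1)F_j(w)\Theta_j(w).$$

We have $|F|\le CM$, $\|\nabla F\|\le C\sqrt M$ and $\|\nabla^2F\|\le C$.

The first two derivatives of $F_j\Theta_j$ are bounded by $C$. Indeed, the sum inside $\Theta_j$ has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most $1$. Moreover, $F_j\Theta_j$ and its derivatives vanish unless $w_{j-1}>1/2>\max_{k\ge j}w_k$. At each point, at most one $j$ satisfies this condition.

**The rotation.** Let $V=(v_1,\dots,v_M)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Let $r$ be a large constant times $\sqrt M$, and define

$$\phi(x)=\Gamma\Big(1-\frac{\|x\|^2}{2r^2}\Big)x,\qquad \hat f(x;z)=F(V^\top\phi(x);z)+\frac{\|x\|^2}2.$$

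The map $\phi$ is the identity for $\|x\|\le r$. It satisfies $\|\phi\|\le2r$, $\|D\phi\|\le C$ and $\|D^2\phi\|\le C/r$. At each point, the gradient noise and the sample Hessian are thus at most $C(1+z_j/\pi)$, for an index $j$ that does not depend on $z$. By Minkowski's inequality, Assumptions 1–3 hold at $x_0=0$ with constants $C\pi^{1/p-1}$, $C\pi^{1/s-1}$ and $CM$, respectively.

We claim that $\langle v_M,\phi(x)\rangle<1$ implies $\|\nabla\hat f(x)\|\ge1$. For $\|x\|\ge r$, the quadratic term dominates. Otherwise let $w=V^\top x$, and let $j$ be the first index with $w_j<1$. Then $\langle v_j,\nabla\hat f(x)\rangle\le w_j-\Phi'(w_j)\le-1$.

**Limited progress.** Suppose that $w_k<1/4$ for all $k\ge j$. Near $w$, the function $F(\cdot;z)$ equals $(z_j/\pi)F_j$ plus a function of $w_1,\dots,w_{j-1}$ and $z_1,\dots,z_{j-1}$.

Run the algorithm against a simulated oracle with a counter $j$, initially $1$. The oracle answers using this reduced expression. It then increases $j$ if the queried sample has $z_j=1$, and stops if $j>M$.

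The bit $z_j$ is either unexamined or already known to be zero. Each call therefore increases the counter with conditional probability at most $\pi$. After $Q\le M/(4\pi)$ calls, Markov's inequality gives $\Pr(j>M)\le1/4$.

While the counter equals $j$, the history depends on $V$ only through $v_1,\dots,v_{j-1}$. For the next query or the output $x$, and any $k\ge j$, Chebyshev's inequality gives

$$\Pr\big(\langle v_k,\phi(x)\rangle\ge1/4\ \big|\ \text{history}\big)\le\frac{64r^2}{d-M}.$$

For large $d$, the union of these events has probability at most $1/4$. With probability at least $1/2$, the simulated and true runs therefore agree, and the output has gradient norm at least $1$. Some fixed $V$ then gives expected gradient norm at least $1/2$.

**Scaling.** Take $f(x;z)=4\epsilon a\,\hat f(x/a;z)$, with

$$\pi=(4C\epsilon/\sigma)^{p'},\qquad a=4C\epsilon\pi^{1/s-1}/L,\qquad M=\lfloor\Delta/(4C\epsilon a)\rfloor.$$

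Since $p'(1-1/s)<1$, we have $\pi\le1$ and $M\ge1$ for small $\epsilon$. Assumptions 1–3 hold with $\sigma,L,\Delta$. The expected gradient norm is at least $2\epsilon$ unless

$$Q>\frac M{4\pi}=\Omega\big(L\Delta\epsilon^{-2}(\sigma/\epsilon)^{p'/s}\big).\qquad∎$$
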